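\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\sch}{sc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal size and spacing of Marine Reserves on a long coast\\ with Gaussian larval dispersal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marine Reserves are usually planned in networks, which raises the question of how many there should be, how large, and how far apart. This is studied as an optimal control problem for the steady state of a fish population on a coast of length $L$ with lethal ends. Adults diffuse, larvae are dispersed by a Gaussian kernel of width $\sigma$, and the supply of larvae has diminishing returns, in recruitment or in the conservation term of the objective. It is assumed that some recruits arrive from elsewhere, and that the best spatially uniform harvesting rate lies strictly between zero and the capacity of the fleet. The optimal policy is shown to be unique, and to be a finite network of reserves. As $L\to\infty$ their number is at least $(c_*-o(1))(L/\sigma)^{4/3}$, where $c_*=(81/2048\pi^2)^{1/3}$. If recruitment is uniform, or close enough to uniform, then this is the exact asymptotic number. In that case all but a vanishing fraction of the reserves are spaced, asymptotically, at $(16\pi^2\sigma^4/3X)^{1/3}$, where $X$ is the distance to the nearer end of the coast. The main tools are a local Fourier analysis of the optimality system and Sturm's theory of sign changes.
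\end{abstract}

\section{Introduction}
A Marine Reserve is a part of the sea in which fishing is forbidden. The designer of a network of reserves must choose their number, size and spacing, and these choices are thought to depend strongly on the distance travelled by larvae \cite{botsford01,hastings03,kaplan,moffitt}. Most studies of this dependence compare networks from a prescribed family, often periodic ones. Optimal control theory imposes no such restriction. The harvesting rate may be any bounded function of location, and a network appears only if it beats every other policy. For a homogeneous coast with lethal ends, this approach has produced two very different answers:
\begin{itemize}
\item De Leenheer \cite{deleenheer} considered diffusing adults which are recruited at a uniform rate, and maximized a weighted sum of yield and density. He proved that there is at most one reserve, in the middle of the coast, and determined its size.
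\item Neubert \cite{neubert} considered local logistic growth, and maximized yield. His largely numerical analysis gives networks, which on a long coast contain infinitely many reserves. See \cite{ding} for related problems.
\end{itemize}
Larvae are perfectly mixed in the first model and do not disperse in the second. Neither contains the length scale on which size and spacing are supposed to depend.

The aim of this paper is to determine the optimal network when that scale is present. The adult dynamics of \cite{deleenheer} are kept, and larvae are spread by a Gaussian kernel with standard deviation $\sigma$. The resulting supply of larvae may feed local recruitment, it may be valued for conservation, or both, and its total effect is strictly concave. Some external recruitment is assumed, and the best uniform harvesting rate is assumed to be neither zero nor maximal. The outcome differs from both of the answers above. There are always finitely many reserves, but on a long coast their number $N$ satisfies
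\[
N\geq (c_*-o(1))\,(L/\sigma)^{4/3},\qquad c_*=\frac{3}{8\pi}\left(\frac{3\pi}{4}\right)^{1/3}\approx 0.159 .
\]
Thus no fixed spacing is optimal on long coasts. For the uniform recruitment of \cite{deleenheer}, and for nearby recruitment functions, the inequality is an asymptotic equality, and the size and spacing of almost every reserve are found. Reserves are widest near the ends of the coast, and shrink like the inverse cube root of the distance to the nearer end. To leading order their spacing does not depend on adult mobility, mortality, the size of the fleet, or the weights in the objective. When recruitment depends strongly on local larvae, the matching upper bound is not proved here, and only $N=O(L^2)$ is obtained.

That yield favours small reserves was already observed in \cite{hastings03}. The present results show how the ends of the coast select a definite size. The exponent $4/3$ has also appeared before, in another subject. Abbott and Machta \cite{abbott} derived it heuristically, with the cube root profile, for the number of atoms of the best input to an amplitude-constrained Gaussian channel. For that problem, a lower bound of this order is given in \cite{firdaus}, and exact asymptotics in the recent preprints \cite{transitions,heatflow}, which use a localized Fourier identity and the heat flow respectively. These are the closest mathematical relatives of this paper, although none of their results is used. There the unknown is a probability measure, which is convolved directly with the Gaussian. Here it is a control that is bounded on both sides and acts through a boundary value problem. The state and its adjoint each feed back on themselves, and the switching function is not analytic.

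Several ideas below are borrowed. Counting sign changes around a feedback loop comes from the theory of monotone cyclic systems \cite{mps}, and combining such counts with reflections comes from \cite{chen}. That a gap in the spectrum forces frequent sign changes is the principle studied in \cite{logan,eremenko}.

\section{Model and formulation of the problem}
Let $k_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$, and $k=k_1$. The density $U(X,T)$ of adults, and the supply $S(X,T)$ of larvae, satisfy
\begin{gather*}
U_T=DU_{XX}+R(S)-\mu U-H(X)U,\quad 0<X<L,\qquad U(0,T)=U(L,T)=0,\\
S(X,T)=\int_0^L k_{\sigma^2}(X-X')U(X',T)\,dX'.
\end{gather*}
Here $D>0$ is the diffusion constant, $\mu>0$ the death rate, and $H(X)\in[0,\bar H]$ the harvesting rate. The recruitment rate $R$ is concave, nondecreasing, and bounded by a constant $\bar R$. It satisfies $R(0)>0$, so that some recruits, however few, come from elsewhere. Writing $\langle\cdot\rangle$ for the average over the coast, the functional to be maximized at steady state is
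\[
J=\langle HU\rangle+Q\langle U\rangle+\langle\Psi(S)\rangle .
\]
The weight $Q$ is nonnegative, and $\Psi$ is concave and nondecreasing. The last term values the larvae reaching each site, for instance through the number that manage to settle. Constant $R$ and $\Psi=0$ give the problem of \cite{deleenheer}.

Set $x=X/\sigma$, $l=L/\sigma$, $d=D/(\mu\sigma^2)$, $u=\mu U/\bar R$, $h=H/\mu$, $\bar h=\bar H/\mu$, $q=Q/\mu$, and $f(s)=R(\bar Rs/\mu)/\bar R$, $\psi(s)=\Psi(\bar Rs/\mu)/\bar R$. Let $I=(0,l)$ and $\cL_h=-d\,\partial_x^2+1+h$. The steady state problem becomes
\begin{equation}\label{state}
\cL_hu=f(s)\ \text{ in } I,\qquad u=0\ \text{ in }\reals\setminus I,\qquad s=k*u .
\end{equation}
A \emph{control} is a measurable function $h:I\to[0,\bar h]$, and the scaled functional is
\begin{equation}\label{cost}
\mathcal J(h)=\int_I\big((h+q)u+\psi(s)\big)\,dx .
\end{equation}
The functions $f$ and $\psi$ are always $C^3$, concave and nondecreasing, with $0<f(0)\le f\le1$. The following hypothesis is in force, except in Remark \ref{few}.

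\medskip\noindent
{\bf (H)} \emph{$f''+\psi''<0$ on $[0,1]$, and there is $u^*\in(0,1)$ such that}
\[
q+f'(u^*)+\psi'(u^*)=1,\qquad 0<h^*:=f(u^*)/u^*-1<\bar h .
\]
On an unbounded coast, a constant density $u$ earns $f(u)+\psi(u)-(1-q)u$ per unit length. Hence $u^*$ is the best constant density, and $h^*$ the best uniform harvesting rate. Note that (H) implies $q<1$. Two examples should be kept in mind:
\begin{itemize}
\item \emph{Uniform recruitment:} $f\equiv1$, $\psi''<0$, and $\psi'(1)<1-q<\psi'(1/(1+\bar h))$.
\item \emph{Pure yield with Beverton--Holt recruitment:} $q=0$, $\psi=0$, and $f(s)=f_0+(1-f_0)bs/(1+bs)$, where $0<f_0<1$, $(1-f_0)b>1$, and $\bar h$ is large enough.
\end{itemize}
Throughout, $l\geq2$, and $c,C$ denote positive constants which may depend on $d,q,\bar h,f,\psi$, but not on $l$.

\section{Existence of an optimal control}
\begin{lemma}\label{steady}
For each control, $(\ref{state})$ has a unique nonnegative solution. In $I$ it satisfies $c\min(x,l-x,1)\le u<1$ and $|u'|+|u''|\le C$, and it depends differentiably on $h\in L^\infty$. The adjoint problem
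\begin{equation}\label{adjoint}
\cL_hp=h+q+k*\big(1_I(\psi'(s)+f'(s)p)\big)\ \text{ in }I,\qquad p(0)=p(l)=0,
\end{equation}
has a unique solution, and $0\le p\le C$.
\end{lemma}
\begin{proof}
The map $u\mapsto\cL_h^{-1}f(k*u)$ is monotone and compact, so iterating it from $0$ produces a solution. The bounds follow by comparison from $f(0)\le f\le1$. Given two solutions, let $\tau$ be the largest number with $u_1\geq\tau u_2$. If $\tau<1$, concavity gives
\[
f(k*u_1)\geq\tau f(k*u_2)+(1-\tau)f(0)\geq\big(\tau+(1-\tau)f(0)\big)f(k*u_2),
\]
which contradicts the choice of $\tau$. This proves uniqueness.

Let $\mathcal A=\cL_h-f'(s)\,k*$, with Dirichlet conditions. Since $sf'(s)\le f(s)-f(0)\le(1-f(0))f(s)$, the positive operator $\cL_h^{-1}f'(s)\,k*$ maps $u$ below $(1-f(0))u$. It also maps $1$ below $Cu$, so its spectral radius is less than one. Hence $\mathcal A$ and its adjoint have positive inverses. This gives differentiability, by the implicit function theorem, and a unique $p\geq0$.

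Finally, $\mathcal Au\geq f(0)$. Hence $\mathcal A(\chi u)\geq f(0)\chi/2$ for $\chi=\sech\varepsilon(x-x_0)$, with $\varepsilon$ small and fixed. Testing against $p$ gives $\int_I\chi p\le C$ for every $x_0$. The right side of $(\ref{adjoint})$ is therefore bounded, and so is $p$.
\end{proof}

\begin{theorem}
There is a control which maximizes $(\ref{cost})$.
\end{theorem}
\begin{proof}
A maximizing sequence has a subsequence along which the controls converge weakly$^*$ in $L^\infty$, and the states converge in $C^1[0,l]$. This suffices to pass to the limit in $(\ref{state})$ and $(\ref{cost})$.
\end{proof}

\section{The optimality system and some first properties of the optimal control}
The switching function is $v=p-1$. By $(\ref{adjoint})$,
\begin{equation}\label{switch}
\cL_hv=z:=k*r\ \text{ in }I,\qquad v(0)=v(l)=-1,\qquad r:=1_I\big(\psi'(s)+f'(s)p\big)-(1-q).
\end{equation}
It will often be used that for bounded $F$, the function $k_t*F$ is entire and satisfies
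\begin{equation}\label{entire}
|k_t*F(x+iy)|\le\|F\|_\infty e^{y^2/2t}.
\end{equation}

\begin{theorem}\label{finite}
The optimal control is unique, and symmetric about $l/2$. Its switching function has finitely many zeros, and
\begin{equation}\label{bang}
h=0\ \text{ where }v>0,\qquad h=\bar h\ \text{ where }v<0 .
\end{equation}
The number $N$ of reserves, that is, of maximal intervals on which $h=0$ a.e., is at most $Cl^2$.
\end{theorem}
\begin{proof}
Let $h$ be optimal, and let $\tilde h$ be another control, with state $\tilde u$ and supply $\tilde s$. Put $B_f=f(s)+f'(s)(\tilde s-s)-f(\tilde s)\geq0$, and define $B_\psi$ likewise. Then $\mathcal A(\tilde u-u)=-(\tilde h-h)\tilde u-B_f$, and testing against $p$ gives
\begin{equation}\label{increment}
\mathcal J(\tilde h)-\mathcal J(h)=-\int_I(\tilde h-h)\tilde uv-\int_I(B_\psi+pB_f).
\end{equation}
Replace $\tilde h$ by $h+\varepsilon(\tilde h-h)$. The last integral is then $O(\varepsilon^2)$, and $(\ref{bang})$ follows.

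At a fixed distance to the left of $I$ there holds $z\le-(1-q)/2$. By $(\ref{entire})$ and Jensen's formula, $z$ has at most $Cl^2$ zeros in $I$. On a closed interval in whose interior $z\neq0$, the function $v$ has at most two zeros, because by the strong maximum principle it has the strict sign of $z$ between any two of them. So $v$ has at most $Cl^2$ zeros. In particular $(\ref{increment})$ is negative unless $\tilde h=h$ a.e. This proves uniqueness, and hence symmetry.
\end{proof}

From now on $h$ is the optimal control. It equals $\bar h$ near both ends, and switches $2N$ times. Deviations from the uniform optimum are denoted by
\[
w=u-u^*,\qquad E=s-u^*=k*w,\qquad W(x,t)=k_t*w(x),\qquad g=(h^*-h)u^* .
\]
The first three are defined for all real $x$, and are bounded by $1$. With $\kappa=-(f+\psi)''(u^*)>0$, there holds in $I$ that
\begin{equation}\label{dev}
\cL_hw=g+f(s)-f(u^*),\qquad c|v|\le gv\le C|v|,\qquad |r+\kappa E|\le C(E^2+|v|).
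\end{equation}
Multiply $(\ref{switch})$ by $\chi w$, where $\chi$ is smooth and integrable, and integrate by parts. The result is
\begin{equation}\label{energy}
\int_I\chi v\big(g+f(s)-f(u^*)\big)=\int_\reals r\;k*(\chi w)+d\int_Iv(\chi''w+2\chi'w')+\mathcal R,
\end{equation}
where $|\mathcal R|\le C\sum_{x=0,l}(|\chi|+|\chi'|)(x)+C\int_{\reals\setminus I}|\chi|$.

\begin{lemma}\label{turnpike}
There holds $\int_I(E^2+r^2+|v|)\le C$. Moreover, $\sup_{[A,l-A]}|E|\to0$ as $A\to\infty$, uniformly in $l$.
\end{lemma}
\begin{proof}
By concavity and (H), in $I$,
\begin{align*}
v\big(f(s)-f(u^*)\big)-rE={}&p\big(f(s)-f(u^*)-f'(s)E\big)+\big(f(u^*)+f'(u^*)E-f(s)\big)\\
&-\big(\psi'(s)-\psi'(u^*)\big)E\ \geq\ cE^2 .
\end{align*}
First use $(\ref{energy})$ with a cutoff $\chi$ which equals $1$ on $I$ and is supported in $[-1,l+1]$. The commutator $k*(\chi w)-\chi E$ has bounded $L^1$ norm, so $\int_I(E^2+|v|)\le C$. The bound on $r$ follows from $(\ref{dev})$.

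Next let $\chi=1$ on $[A,l-A]$ and $\chi=0$ outside $[A/2,l-A/2]$, with $|\chi'|+|\chi''|\le C/A$. The commutator is now $O(A^{-1/2})$ in $L^2(I)$, and $O(1/A)$ in $L^1(\reals\setminus I)$. Hence $\int_A^{l-A}E^2\le CA^{-1/2}$. Since $|E'|\le1$, the second claim follows.
\end{proof}

When recruitment is uniform, sign changes can be followed around the loop $g\to w\to E\to r\to z\to v\to g$. A function \emph{displays} an alternating sequence of signs if it takes these signs on successive sets of positive measure. Its number of sign changes is written $\sch(\cdot)$. Two classical facts are needed.
\begin{itemize}
\item[(V1)] If $F$ is bounded, every sequence displayed by $k_t*F$ is displayed by $F$ \cite[Ch.~5]{karlin}. If $F$ is odd about $x_0$, the same holds for the restrictions to $(-\infty,x_0)$, as is seen by considering the doubled sequence.
\item[(V2)] Let $-dy''+b(x)y=F$ on a compact interval, with $b>0$ bounded. By the maximum principle, each component of $\{y\neq0\}$ contains an endpoint, or a set of positive measure on which $F$ has the sign of $y$.
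\end{itemize}

\begin{lemma}\label{sturm}
Assume that $f\equiv1$.
\begin{itemize}
\item[(a)] $E$ changes sign at least $2N-2$ times in $I$, and $2N-2\le\sch(W(\cdot,t))\le2N$ for $0<t\le1$.
\item[(b)] For each $x_0\in I$, each of the functions $t\mapsto(k_t*w)'(x_0)$ and $t\mapsto(k_t*r)'(x_0)$ changes sign at most once in $(0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\cL_hw=g$, and $w<0$ outside $I$, (V2) gives $\sch(w)\le2N$. Suppose $N\geq1$. By (V2) applied to $v$, and because $z<0$ near $\pm\infty$, the function $z$ displays $(-,+,\dots,+,-)$ with $2N+1$ terms. By (V1) so does $r$. But $r<0$ outside $I$, and $r$ has the sign of $-E$ in $I$. So $E$ changes sign at least $2N-2$ times in $I$. The rest follows from (V1).

(b) By symmetry it may be assumed that $x_0<l/2$. Put $F^\sharp(x)=F(2x_0-x)-F(x)$. Let $Z(F)$ be the greatest length of an alternating sequence which starts with a minus sign and is displayed by $F^\sharp$ to the left of $x_0$. For $x<0$, both $w^\sharp$ and $r^\sharp$ are nonnegative, because $u\geq0$ and $\psi'\geq0$. Also $v^\sharp(0)=p(2x_0)\geq0$. In $(0,x_0)$, the function $r^\sharp$ has the sign of $-E^\sharp$, and
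\[
\cL_hw^\sharp=-h^\sharp\,u(2x_0-\cdot),\qquad -d(v^\sharp)''+b(x)v^\sharp=z^\sharp,\qquad 1\le b\le1+\bar h .
\]
The second equation holds because $hv=\bar h\min(v,0)$. By $(\ref{bang})$, $-h^\sharp$ has the sign of $v^\sharp$ wherever it is nonzero. Hence $Z(w)$ is finite, and by (V1) and (V2),
\[
Z(w)\le Z(v)\le Z(z)\le Z(r)\le Z(E)+1\le Z(w)+1 .
\]
Thus each of the nonincreasing functions $Z(k_t*w)$ and $Z(k_t*r)$ of $t\in(0,1]$ drops at most once. For smooth $F$, the number $Z(F)$ is even if $F'(x_0)>0$, and odd if $F'(x_0)<0$. This proves (b).
\end{proof}

\begin{remark}\label{few}{\bf (The role of (H))}
Let $f\equiv1$ and $\psi''<0$, and suppose that (H) fails. Then $N\le2$ for all $l$. Indeed, $(\ref{bang})$ still holds. If $r$ has one sign in $I$, it does not display $(+,-,+)$, so $N\le1$. Otherwise $\psi'(u^*)=1-q$ for some $u^*\in(0,1/(1+\bar h)]$. Then $\cL_hw\geq0$, so $\sch(w)\le2$, and the proof of (a) gives $2N-2\le2$.
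\end{remark}

\section{Solving the optimality system on a long coast}
The mechanism is sketched first. If $h$ oscillates with a large wave number $\omega$, then $w$ has size $\omega^{-2}$, and $E$ has size $\omega^{-2}e^{-\omega^2/2}$. Were the oscillation exactly periodic, $v$ would be out of phase with $g$, contrary to $(\ref{bang})$. A slowly varying amplitude corrects this, since Gaussian smoothing then shifts the phase. The shift must be an odd multiple of half a period. Half a period exactly corresponds to $d(\omega^3)/dx=\pm3\pi/2$.

Accordingly, define $\Omega(x)$ and $\Gamma(x)$ in $(0,\infty]$, for all real $x$, by
\[
|E(x)|=\Omega(x)^{-2}e^{-\Omega(x)^2/2},\qquad \Gamma(x)=\Omega(x)^3 .
\]
If $\omega\to\infty$ and $\phi$ stays bounded, then
\begin{equation}\label{convert}
\Gamma(x)\geq\omega^3+\omega\phi\quad\Longrightarrow\quad|E(x)|\le\omega^{-2}e^{-\omega^2/2}\,e^{-\phi/3+o(1)} .
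\end{equation}
A point $x$ is \emph{$K$-regular} if $\Gamma(y)\geq\Gamma(x)-K|y-x|$ for all real $y$. Such points form a closed set, and for any $y$, every minimizer of $\Gamma+K|\cdot-y|$ is one. Since $|E|\geq u^*/2$ at a fixed distance to the left of $I$, a $K$-regular point $x>0$ satisfies $\Gamma(x)\le Kx+C$.

Let $\vartheta=1-h^*/\bar h$. Let $\sq$ be the $2\pi$-periodic square wave which equals $u^*h^*$ on $(-\pi\vartheta,\pi\vartheta)$, and $u^*(h^*-\bar h)$ on the rest of a period. It takes the same two values as $g$, and has mean zero.

\begin{theorem}\label{local}
Fix $K$. Consider a sequence of coasts, each with a $K$-regular point $x_0$, such that $\omega=\Omega(x_0)\to\infty$. Put $a=|E(x_0)|$. Then along a subsequence the following hold.
\begin{itemize}
\item[(i)] $|E(x_0+x+iy)|\le Ca\exp(C|x|/\omega+C\omega|y|+y^2/2)$ for all real $x,y$.
\item[(ii)] There is an analytic function $B$ such that, uniformly for bounded $\xi=x/\omega$,
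\[
\frac{E(x_0+x)}{a}=2\re\big(B(\xi)e^{i\omega x}\big)+o(1),\qquad \frac{E'(x_0+x)}{a\omega}=2\re\big(iB(\xi)e^{i\omega x}\big)+o(1).
\]
\item[(iii)] $P(\xi):=4|B(\xi)|^2$ is a finite sum $\sum_{j=j_-}^{j_+}P_je^{\pi j\xi}$, with $P(0)\geq1$ and $P_{j_\pm}>0$. The integers $j_\pm$ are odd. If $f\equiv1$, or if $K\le3\pi$, then $|j_\pm|=1$.
\item[(iv)] There is a measurable function $\alpha$ such that for every $M$, the set of $|x|\le M\omega$ where $g(x_0+x)\neq\sq(\omega x+\alpha(x/\omega))$ has measure $o(\omega)$.
\end{itemize}
If (H) holds for $f\equiv1$, then (i)--(iii) remain true when $f$ varies along the sequence in a small $C^3$ neighbourhood of $1$.
\end{theorem}
The proof is given in Appendix A. In what follows $\delta(x)=\min(x,l-x)$. The constant $c_*$ arises as
\begin{equation}\label{cstar}
\frac1{2\pi}\int_0^l\left(\frac{3\pi}{2}\delta(x)\right)^{1/3}dx=c_*l^{4/3}.
\end{equation}

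\subsection{The case of general recruitment}
\begin{theorem}\label{lower}
Under (H), $\displaystyle\liminf_{l\to\infty}N/l^{4/3}\geq c_*$.
\end{theorem}
\begin{proof}
It is shown first that for every $0<m<3\pi/2$,
\begin{equation}\label{gamma-low}
\Gamma(x)\geq m\delta(x)-m\sqrt l-C_m .
\end{equation}
Let $\varphi(x)=m\big(l/2-\sqrt{(x-l/2)^2+l}\,\big)$. Then $m\delta-m\sqrt l\le\varphi\le m\delta$, $|\varphi'|\le m$ and $|\varphi''|\le m/\sqrt l$. Suppose that $\min_\reals(\Gamma-\varphi)\to-\infty$ along a sequence of coasts. The minimizers $x_0$ are $m$-regular, and $\delta(x_0)\to\infty$. So $\omega\to\infty$ by Lemma \ref{turnpike}, while $\omega^3\le ml$. Along a subsequence $\varphi'(x_0)\to m'$, and
\[
\Gamma(x_0+\omega\xi)\geq\omega^3+\omega(m'\xi+o(1)).
\]
By $(\ref{convert})$ and Theorem \ref{local}, $P(\xi)\le e^{-2m'\xi/3}$ on $\reals$. Since $|2m'/3|<\pi$, this forces $j_\pm=0$. But $j_\pm$ are odd, and so $(\ref{gamma-low})$ holds.

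Now fix $m<3\pi/2$ and a small $\varepsilon>0$. Let $\delta(x_0)\geq\varepsilon l$, put $\omega=(m\delta(x_0))^{1/3}$, and move the origin to $x_0$. By $(\ref{gamma-low})$ with a larger $m$, if $l$ is large then $|E|\le e^{-\omega^2/2}$ for $|x|\le\omega^{5/2}$. It is claimed that the number $n$ of switches $x_1,\dots,x_n$ in $(-\frac12,\frac12)$ satisfies $\pi n\geq(1-4\varepsilon)\omega$ for large $l$.

Let $w_1=e^{-x^2/2\omega^2}w$. Its Fourier transform is bounded by $C\omega$. The elementary identity $(\ref{transport})$ of Appendix A, with $t=-1$, gives
\[
|\hat w_1(\nu)|\le C\omega\,e^{(\nu^2-\omega^2)/2}\quad\text{for }|\nu|\le\omega .
\]
On $(-\frac12,\frac12)$ there holds $\cL_{h^*}w_1=(h^*-h)u+o(1)$. This function has the sign of $g$, and its modulus is at least $c$.

Suppose that the claim fails. Let $M=\lfloor\varepsilon\omega/\pi\rfloor$. Let $\Pi$ be a multiple of $\cos^M(\pi x)\prod_j\sin\pi(x-x_j)$ on $(-\frac12,\frac12)$, and zero elsewhere, with $\|\Pi\|_1=1$. It changes sign exactly at the switches, and vanishes to order $M$ at $\pm\frac12$. Bernstein's inequality in $L^1$, for a trigonometric polynomial of type $\pi(n+M)\le(1-3\varepsilon)\omega$, yields
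\[
|\hat\Pi(\nu)|\le\min\big\{1,\ ((1-3\varepsilon)\omega/|\nu|)^M\big\}.
\]
Therefore
\[
c\le\left|\int\Pi\,\cL_{h^*}w_1\right|\le C\int(1+\nu^2)|\hat w_1(\nu)||\hat\Pi(\nu)|\,d\nu .
\]
Splitting the last integral at $|\nu|=(1-2\varepsilon)\omega$ shows that it tends to zero, a contradiction.

Sum the claim over disjoint unit intervals. Since there are $2N$ switches in all, the theorem follows from $(\ref{cstar})$ as $\varepsilon\to0$ and $m\to3\pi/2$.
\end{proof}

\subsection{The case of uniform, or nearly uniform, recruitment}
For an upper bound, Theorem \ref{local} must be applicable all along the coast. If $E$ decayed much faster than expected, there might be too few regular points. The next result excludes this, and is proved in Appendix B.

\begin{theorem}\label{apriori}
Assume that $f\equiv1$. There is $K_0$ such that for all large $A$, and all $l\geq5A$, some $y\in[A/2,2A]$ satisfies $\Gamma(y)\le K_0A$.
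\end{theorem}

A single regular point far from the ends generates a whole chain of them.

\begin{lemma}\label{chain}
Let $K\geq3\pi$, and assume that $f\equiv1$ or $K=3\pi$. There is $A_0$ with the following property. Suppose that for some $A_1$ and all large $l$, the interval $[A_0,A_1]$ contains a $K$-regular point. Then for each $m\in(3\pi/2,2\pi]$ and all large $l$, there are $K$-regular points $x_0<\dots<x_{n-1}\le l/2<x_n$ such that, with $\omega_i=\Omega(x_i)$,
\begin{equation}\label{steps}
0<x_0\le C,\qquad c\,\omega_i\le x_{i+1}-x_i\le C\omega_i,\qquad \omega_i^3\le mx_i+C .
\end{equation}
Here $c$ and $C$ may depend on $K$, $m$ and $A_1$. If (H) holds for $f\equiv1$, and $K=3\pi$, then one $A_0$ serves for all $f$ in a $C^3$ neighbourhood of $1$.
\end{lemma}
\begin{proof}
In Theorem \ref{local}, $P$ is now a combination of $e^{-\pi\xi}$, $1$ and $e^{\pi\xi}$, with $P(0)\geq1$. By equivalence of norms on this space, its maximum over each of the intervals $\pm[M,M+1]$ is at least $c_0e^{-\pi M}$, where $c_0$ is absolute. Choose $M=M(m)\geq1$ with $c_0e^{-\pi M}>e^{-2mM/3}$. Then there is $A(m)$ such that:
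\begin{itemize}
\item[$(*)$] if $x$ is $K$-regular and $\delta(x)\geq A(m)$, each of the intervals $x\pm\Omega(x)[M,M+1]$ contains a point $y$ with $\Gamma(y)<\Gamma(x)+m|y-x|$.
\end{itemize}
Indeed, otherwise Lemma \ref{turnpike} and $(\ref{convert})$ would produce a limit with $P\le e^{-2m|\xi|/3}$ on one of the two intervals. Set $A_0=A(2\pi)$. Its uniformity in $f$ follows from the last sentence of Theorem \ref{local}.

Let $(x',x'')$ be a gap in the set of regular points, with $x',x''\in[A_0,l-A_0]$. For $y$ in the gap, a minimizer of $\Gamma+K|\cdot-y|$ lies outside the gap. Since $x'$ and $x''$ are regular, it follows that
\begin{equation}\label{gap}
\Gamma(y)\geq\min\{\Gamma(x')+K(y-x'),\ \Gamma(x'')+K(x''-y)\}.
\end{equation}
Apply $(*)$, with $m=2\pi<K$, at the endpoint where $\Gamma$ is smaller. By $(\ref{gap})$ the resulting point cannot lie in the adjacent half of the gap. Hence $x''-x'\le C\min(\Omega(x'),\Omega(x''))$. This applies to all gaps between the given regular point and its mirror image. In particular there is a regular point $x_0$ with $\max(A_1,A(m))\le x_0\le C$.

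Given $x_i\le l/2$, take $y>x_i$ from $(*)$. Let $x_{i+1}=y$ if $y$ is regular. Otherwise let $x_{i+1}$ be the endpoint which gives the minimum in $(\ref{gap})$. In both cases $x_i\le x_{i+1}\le x_i+C\omega_i$, and
\[
\Gamma(x_{i+1})+K|x_{i+1}-y|<\Gamma(x_i)+m(y-x_i).
\]
Thus $\Gamma(x_{i+1})\le\Gamma(x_i)+m(x_{i+1}-x_i)$. Since also $\Gamma(x_{i+1})\geq\Gamma(x_i)-K(x_{i+1}-x_i)$, and $m\le2K/3$, there follows $x_{i+1}-x_i\geq(y-x_i)/6$. This proves $(\ref{steps})$.
\end{proof}

The main result can now be stated. Write the reserves, from left to right, as $[\alpha_j,\beta_j]$, $1\le j\le N$, and set
\[
\lambda(x)=\left(\frac{16\pi^2}{3\,\delta(x)}\right)^{1/3}.
\]

\begin{theorem}\label{main}
Assume that (H) holds with $f\equiv1$. There is $\varepsilon_0>0$ such that the following hold as $l\to\infty$, for $f\equiv1$ and, more generally, for each $f$ as in Section 2 with $\|f-1\|_{C^3[0,1]}\le\varepsilon_0$.
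\begin{itemize}
\item The number of reserves is $N=(c_*+o(1))\,l^{4/3}$.
\item For every $\varepsilon>0$, all but $o(N)$ of the reserves satisfy
\[
\left|\frac{\alpha_{j+1}-\alpha_j}{\lambda(\alpha_j)}-1\right|\le\varepsilon,\qquad
\left|\frac{\beta_j-\alpha_j}{\lambda(\alpha_j)}-\left(1-\frac{h^*}{\bar h}\right)\right|\le\varepsilon .
\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the chain exists if $f\equiv1$.} Let $K=\max(3\pi,4K_0)$, and take $y$ from Theorem \ref{apriori}. A minimizer of $\Gamma+K|\cdot-y|$ is $K$-regular, and lies in $[A/4,3A]$. For a fixed large $A$, Lemma \ref{chain} applies.

\emph{Step 2: the chain exists if $f$ is close to $1$.} Denote the optimal solutions for $f$ and for $1$ by the indices $1$ and $2$, and their differences by $\Delta$. By $(\ref{bang})$,
\[
\Delta(hv)\Delta u-\Delta(hu)\Delta v=(h_1-h_2)(u_1v_2-u_2v_1)\geq0 .
\]
Let $\chi=1$ on $(-\infty,A']$ and $\chi=0$ on $[2A',\infty)$, with $|\chi'|+|\chi''|\le C/A'$ and $l>2A'$. Multiply the difference of the equations $(\ref{switch})$ by $\chi\Delta u$, that of the equations $(\ref{state})$ by $\chi\Delta v$, and subtract. Here $\Delta r=1_I(\Delta\psi'(s)+O(\varepsilon_0))$, and $\|\Delta r\|_2+\|\Delta v\|_1\le C$. Estimating the commutator as in Lemma \ref{turnpike} gives
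\[
\int_0^{A'}(\Delta s)^2\le C\big(\varepsilon_0A'+(A')^{-1/2}\big).
\]
So on any fixed interval $[0,2A]$, the difference $\Delta E$ is as small as desired for all large $l$, provided that $\varepsilon_0$ is small.

Take the uniform $A_0$ for $K=3\pi$, and fix a large $A\geq3A_0$. By Step 1 with $m=1.8\pi$, some $y\in[A,2A]$ has $\Gamma_2(y)\le1.9\pi y$. If $\varepsilon_0$ is small, then $\Gamma_1(y)\le2\pi y$. A minimizer of $\Gamma_1+3\pi|\cdot-y|$ therefore lies in $[A/3,4A]$, and Lemma \ref{chain} applies again.

\emph{Step 3: the number of reserves.} As $x_i\to\infty$, uniformly in $l$, the number of zeros of $E$ in $[x_i,x_{i+1}]$ is at most
\begin{equation}\label{zeros}
(1+o(1))\,\omega_i(x_{i+1}-x_i)/\pi .
\end{equation}
It suffices to check this along the subsequences of Theorem \ref{local}. On a compact $\xi$-interval where $B\neq0$, part (ii) shows that the zeros of $E$ are simple, and $(\pi+o(1))/\omega$ apart. Let $\xi_0$ be one of the finitely many real zeros of $B$, and let $\varepsilon$ be small. By (ii), $|E|\geq c_\varepsilon a$ at some point with $\xi=\xi_0+\varepsilon+o(1)$. By (i) and Jensen's formula, $E$ has at most $C\varepsilon\omega^2+C_\varepsilon$ zeros within distance $3\varepsilon\omega$ of that point. Letting $\varepsilon\to0$ gives $(\ref{zeros})$.

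On a fixed interval $[0,A]$, the number of zeros of $E$ is bounded, again by Jensen's formula. Summing $(\ref{zeros})$, using $(\ref{steps})$ and symmetry, and letting $m\to3\pi/2$, shows that $E$ has at most $(2c_*+o(1))l^{4/3}$ zeros in $I$. If $f\equiv1$, Lemma \ref{sturm}(a) gives $N\le(c_*+o(1))l^{4/3}$.

For the other $f$, the count is made for $z$ instead. By the last step of Appendix A, the bound $(\ref{zeros})$ also holds for the zeros of $z$. By (V2), $z$ has at least $2N-2$ zeros in $I$, so the same upper bound results. Theorem \ref{lower} supplies the reverse inequality.

\emph{Step 4: size and spacing.} Fix a small $\varepsilon_1$, and let $m=3\pi/2+\varepsilon_1$. For $x_i\geq\varepsilon_1l$ and large $l$, $(\ref{gamma-low})$ and $(\ref{steps})$ give $2\pi/\omega_i=(1+O(\varepsilon_1))\lambda(x)$ on $[x_i,x_{i+1}]$.

Use part (iv) of Theorem \ref{local}, with $\alpha$ approximated in measure by step functions. It shows that all but a fraction $o(1)$ of $[x_i,x_{i+1}]$ is covered by disjoint blocks of $\lceil1/\varepsilon_1\rceil$ periods, on each of which $g$ equals a translate of $\sq(\omega_ix)$ outside a set of measure $\varepsilon_1/\omega_i$. Within $2\varepsilon_1/\omega_i$ of each interior jump of this square wave, $h$ must switch in the corresponding direction. Mark one such switch for each jump, and mark its mirror image too.

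By $(\ref{cstar})$, the marked switches number $(2c_*-O(\varepsilon_1))l^{4/3}$. By Step 3, only $O(\varepsilon_1N)$ switches are unmarked. There are $O(\varepsilon_1N)$ blocks. Hence, for all but $O(\varepsilon_1N)$ indices $j$, the points $\alpha_j,\beta_j,\alpha_{j+1}$ are the marks of three consecutive jumps in one block. The two quantities in the statement are then $O(\varepsilon_1)$. Since $\varepsilon_1$ is arbitrary, the proof is complete.
\end{proof}

\section{Discussion}
The question considered here was how many reserves a long coast should have, and how they should be arranged, when larvae disperse over a finite distance. Table \ref{table} lists the answers, for $L\to\infty$ with all other parameters fixed. In it $H^*=\mu h^*$ is the best uniform harvesting rate, and $R''+\Psi''<0$ is assumed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Recruitment & Best uniform rate & Number of reserves\\
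\hline
uniform & $0$ or $\bar H$ & $N\le2$\\
\hline
uniform or nearly uniform & $0<H^*<\bar H$ & $N=(c_*+o(1))(L/\sigma)^{4/3}$\\
\hline
concave, with $R(0)>0$ & $0<H^*<\bar H$ & $(c_*-o(1))(L/\sigma)^{4/3}\le N\le C(L/\sigma)^2$\\
\hline
\end{tabular}
\caption{The optimal network on a long coast}
\label{table}
\end{table}

In the second row, the typical reserve at distance $X$ from the nearer end of the coast obeys the following rules, to leading order:
\begin{enumerate}
\item The distance from its start to the start of the next reserve is $(16\pi^2/3)^{1/3}\sigma(\sigma/X)^{1/3}$, or about $3.75\,\sigma(\sigma/X)^{1/3}$.
\item It occupies a fraction $1-H^*/\bar H$ of that distance. The remainder is fished at the maximal rate.
\end{enumerate}
The design problem thus separates into two parts. How much to protect is decided by the non-spatial model: the network reproduces the rate $H^*$ on average, in the spirit of the equivalence between reserves and effort control \cite{hastings99}. How finely to divide the protected area is decided by larval dispersal and by the distance to the edge of the habitat.

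These statements are asymptotic, and no rate of convergence is claimed. The length at which they become accurate may be large, in particular when $D/(\mu\sigma^2)$ is large. The functional charges nothing for the boundaries of reserves, and such a charge would presumably stop the refinement in the middle of the coast. The Gaussian kernel is used throughout, and other kernels may give other laws. The main question left open is whether Theorem \ref{main} holds in the whole third row. By Lemma \ref{chain}, it does whenever, for all large $l$, there is a $3\pi$-regular point in a fixed interval far enough from the end. For strong self-recruitment Lemma \ref{sturm} is not available to produce that point.

\appendix
\renewcommand\thesection{Appendix \Alph{section}}

\section{Proof of Theorem \ref{local}}
Move the origin to $x_0$, write $\xi=x/\omega$, and extend $g$ and $v$ by zero. If $f$ varies near $1$, the constants of Sections 3 and 4 are uniform, and it may be assumed that $u^*$, $h^*$ and $\kappa$ converge. Nothing else changes in that case.

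A \emph{Gaussian} is a multiple of $e^{-b\xi^2/2+b'\xi}$, with $b>0$ and $b'\in\mathbb C$. For a Gaussian $\eta$ and real $\nu$, let
\[
[F;\eta,\nu]=\frac1\omega\int F(x)\eta(x/\omega)e^{-i\nu x}dx .
\]
Let $\eta_\tau=k_\tau*\eta$. For small $\tau<0$, this means the Gaussian with $k_{-\tau}*\eta_\tau=\eta$. Completing the square gives, for bounded $F$,
\begin{equation}\label{transport}
[k_t*F;\eta,\nu]=e^{-t\nu^2/2}[F;\eta^{t,\nu},\nu],\qquad \eta^{t,\nu}(\xi)=\eta_{t/\omega^2}(\xi-it\nu/\omega).
\end{equation}
For $t<0$ this is read backwards, and expresses a function through its smoothing by $k_{|t|}$. For $|t|\le2$ and $|\nu|\le4\omega$, the $\eta^{t,\nu}$ stay in a compact family of Gaussians. For all $\nu$, $\|\eta^{t,\nu}\|_1\le Ce^{C\nu^2/\omega^2}$.

\medskip\noindent\emph{Step 1: bounds on $E$.}
Since $|E|\le1$, there holds $\Omega\geq c$. Where $\Omega\le\omega$, this gives $\log(|E|/a)\le C(\omega^2-\Omega^2)\le C(\omega^3-\Omega^3)/\omega$. By regularity there is $K_1$ with
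\begin{equation}\label{Ebound}
|E(x)|\le ae^{K_1|x|/\omega}\quad\text{for all real }x .
\end{equation}
Apply the three lines theorem to $E(\zeta)/\cosh(K_1\zeta/\omega)$ in $0\le\im\zeta\le\omega/K_1$, using $(\ref{entire})$ on the upper side. As $\log(1/a)\le\omega^2$, this gives (i) for $|y|\le\omega/K_1$. For larger $|y|$, (i) follows from $(\ref{entire})$. Since $W(x,1-\tau)=\int k_\tau(y)E(x+iy)dy$, also
\begin{equation}\label{back}
|W(x,1-\tau)|\le Cae^{C|x|/\omega}\quad\text{for }0\le\tau=O(\omega^{-2}).
\end{equation}

By $(\ref{Ebound})$, the ends of the coast are at distance at least $c\omega^3$. Given a Gaussian weight, $M$ can be fixed so large that the region $|x|\geq M\omega^2$, with these ends, contributes $O(a^3)$ to weighted integrals of bounded functions. Such contributions are omitted below. For $|x|\le M\omega^2$, the functions $E$, $w$ and $w'$ tend to zero uniformly. For $E$ this is $(\ref{Ebound})$. For $w$ and $w'$, note that translates of $w$ are locally compact in $C^1$, and that a bounded limit with $k*w_\infty=0$ vanishes. In particular $-dw''=g+o(1)$ there, and $g(\omega\xi)\rightharpoonup0$.

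\medskip\noindent\emph{Step 2: the size of $v$.}
Let $\eta(\xi)=e^{-b(\xi-\xi_0)^2/2}$, with $\xi_0$ real. Put $\chi(x)=\eta(x/\omega)$ and $\theta=(1+b/\omega^2)^{-1}$. Completing the square,
\begin{equation}\label{commute}
k*(\chi w)(x)=\sqrt\theta\,\chi(x)^\theta\,W\big(x-(1-\theta)(x-\omega\xi_0),\theta\big).
\end{equation}
Insert this in $(\ref{energy})$, and write $r=-\kappa E+O(E^2+|v|)$. For $|x|\le M\omega^2$ there holds $|\chi'|+|\chi''|+\chi^\theta\le C\chi$. By Step 1, every term containing $v$, other than $\int\chi gv$, is therefore $o(1)\int\chi|v|$. Using $(\ref{Ebound})$ and $(\ref{back})$ for the remaining terms,
\begin{equation}\label{energy2}
(1+o(1))\int\chi gv=-\kappa\int E\;k*(\chi w)+o(\omega a^2),
\end{equation}
and consequently
\begin{equation}\label{vsmall}
\int\chi\big(|v|+|r+\kappa E|\big)\le C\omega a^2 .
\end{equation}
Pass to a subsequence along which, as functions of $\xi$,
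\[
ge^{-i\omega x}\rightharpoonup\mathcal G,\qquad a^{-2}ve^{-i\omega x}\rightharpoonup\mathcal V,\qquad a^{-2}gv\rightharpoonup\mathcal M .
\]
Here $\mathcal G\in L^\infty$, while $\mathcal V$ and $\mathcal M$ are measures. Since $b$ is arbitrary in $(\ref{vsmall})$, these limits may be tested against all Gaussians.

\medskip\noindent\emph{Step 3: concentration at one wave number.}
For $|y|\le1$ let $F_y=a^{-1}e^{y\omega^2/2}W(\cdot,1+y)$. Then
\[
F_{-1}=\omega^2w,\qquad F_0=E/a,\qquad F_1=-\frac{z-k*(r+\kappa E)}{\kappa a^2\omega^2}.
\]
Use $-dw''=g+o(1)$, $z=-dv''+O(|v|)$ and $(\ref{vsmall})$, and integrate by parts twice. Uniformly on compact families of Gaussians,
\begin{align*}
[F_{-1};\eta,\nu]&=\frac{\omega^2}{d\nu^2}[g;\eta,\nu]+o(1)&&(\omega\le|\nu|\le4\omega),\\
[F_1;\eta,\nu]&=-\frac{d\nu^2}{\kappa\omega^2}[a^{-2}v;\eta,\nu]+o(1)&&(|\nu|\le\omega).
\end{align*}
Both expressions are bounded. By $(\ref{transport})$,
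\[
[F_y;\eta,\nu]=e^{-(y-y')(\nu^2-\omega^2)/2}[F_{y'};\eta^{y-y',\nu},\nu].
\]
Take $y'=1$ for $|\nu|\le\omega$, and $y'=-1$ otherwise. For $|\nu|\geq4\omega$ the bound $|w|\le1$ is enough. Locally uniformly in $y\in(-1,1)$, there follows
\begin{gather}
|[F_y;\eta,\nu]|\le Ce^{-c|\nu^2-\omega^2|},\label{band}\\
\lim\,[F_y;\eta,\omega]=\frac1d\int\eta(\xi-i-iy)\,\mathcal G\,d\xi=-\frac d\kappa\int\eta(\xi+i-iy)\,d\mathcal V .\label{traces}
\end{gather}
For real $\eta$, Fourier inversion with $\nu=\omega+\beta/\omega$ reads
\[
\eta(\xi)F_y(x)=2\re\left(\frac{e^{i\omega x}}{2\pi}\int_{-\omega^2}^\infty[F_y;\eta e^{-i\beta\cdot},\omega]\,e^{i\beta\xi}d\beta\right).
\]
The integrand is at most $Ce^{-c|\beta|}$ by $(\ref{band})$, and it converges by $(\ref{traces})$. Hence $\eta F_y$ is bounded, and there is a continuous function $B$ on the strip $|\im\zeta|<1$ such that, locally uniformly,
\begin{equation}\label{wave}
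F_y=2\re\big(B(\xi+iy)e^{i\omega x}\big)+o(1),\qquad \omega^{-1}F_y'=2\re\big(iB(\xi+iy)e^{i\omega x}\big)+o(1).
\end{equation}

The limit in $(\ref{traces})$ thus equals $\int\eta(\xi)B(\xi+iy)d\xi$. Replace $\eta$ there by $\eta(\cdot+iy)e^{-i\beta\cdot}$. It follows that the Fourier transform of $(\eta B)(\cdot+iy)$ is $e^{-\beta y}$ times a function of $\beta$ alone. This remains true for $y=\pm1$, if one sets
\begin{equation}\label{boundary}
B(\cdot-i)=\mathcal G/d,\qquad B(\cdot+i)=-(d/\kappa)\,\mathcal V .
\end{equation}
So $\eta B$ is holomorphic. It is the Poisson integral, in the strip, of a bounded integrable function on the lower side and a finite measure on the upper side. It therefore belongs to the Hardy space $H^1$, and is bounded in the lower half of the strip. By the theorem of F.~and M.~Riesz \cite{garnett}, $\mathcal V$ is a function, and the boundary values $(\ref{boundary})$ are attained in $L^1_{\rm loc}$. This proves (ii). Since $|F_0(0)|=1$, also $2|B(0)|\geq1$. In particular $B\not\equiv0$, and so $\mathcal V\neq0$ a.e.

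\medskip\noindent\emph{Step 4: the switching law in the limit.}
Extend $P$ by $P(\zeta)=4B(\zeta)\overline{B(\bar\zeta)}$. For every Gaussian $\eta$, the product $\eta P$ is in $H^1$ of the upper half of the strip, and
\[
P(\cdot+i)=-(4/\kappa)\,\mathcal V\overline{\mathcal G}.
\]
Let $\eta$ and $\chi$ be as in Step 2. Since $(1-\theta)\omega^2\to b$, formulas $(\ref{commute})$ and $(\ref{wave})$ give
\[
a^{-1}k*(\chi w)=2\re\big(\eta(\xi+i)B(\xi)e^{i\omega x}\big)+o(1).
\]
Hence, by $(\ref{energy2})$ and Cauchy's theorem,
\[
\int\eta\,d\mathcal M=-\frac\kappa2\re\int\eta(\xi-i)P(\xi)\,d\xi=-\frac\kappa2\re\int\eta(\xi)P(\xi+i)\,d\xi .
\]
This means that $\mathcal M=2\re(\mathcal V\overline{\mathcal G})$.

The Fourier coefficients of $\sq$ are $O(1/|j|)$, and the first is $\gamma=u^*\bar h\sin(\pi\vartheta)/\pi>0$. For $|j|\geq2$, $(\ref{transport})$ gives $|[z;\eta,j\omega]|\le Ce^{-j^2\omega^2/3}$. Integrating by parts in $(\ref{switch})$, and using $(\ref{vsmall})$, then gives $|[a^{-2}v;\eta,j\omega]|\le C/(|j|\omega^2)$. So only the first harmonic survives in the limit of $a^{-2}v\,\sq(\omega x+\alpha)$. By $(\ref{bang})$, $gv\geq v\,\sq(\omega x+\alpha)$ for every constant $\alpha$. Hence $\mathcal M\geq2\gamma\re(e^{-i\alpha}\mathcal V)$ for every $\alpha$, that is,
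\[
\re(\mathcal V\overline{\mathcal G})\geq\gamma|\mathcal V| .
\]
On the other hand, the function
\begin{equation}\label{defect}
\big(\sq(\omega x+\alpha)-g\big)\big(\cos(\omega x+\alpha)-\cos\pi\vartheta\big)
\end{equation}
is nonnegative, and converges weakly to $\gamma-\re(e^{-i\alpha}\mathcal G)$. So $|\mathcal G|\le\gamma$. The two inequalities force
\[
\mathcal G=\gamma\,\mathcal V/|\mathcal V|,\qquad P(\xi+i)\le0\quad\text{a.e.}
\]
The expression $(\ref{defect})$ is Lipschitz in $\alpha$. By approximation with step functions, the formula for its limit holds for measurable $\alpha(\xi)$ as well. For $\alpha=\arg\mathcal G$ the limit is zero. The first factor in $(\ref{defect})$ is $0$ or $\pm u^*\bar h$, and the second is small only on a set of small measure. This proves (iv).

\medskip\noindent\emph{Step 5: the form of $P$.}
The function $P$ is real on both lines $\im\zeta=0$ and $\im\zeta=1$. By reflection it extends to an entire function with period $2i$. In a period strip it is $O(e^{\xi^2})$, by the $H^1$ bounds, and on the real axis it is at most $e^{2K_1|\xi|}$. By the Phragm\'en--Lindel\"of principle it is $O(e^{2K_1|\xi|})$ everywhere. So its Laurent series in $e^{\pi\zeta}$ is finite. The extreme coefficients are positive because $P(\xi)\geq0$, and their indices are odd because $P(\xi+i)\le0$.

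If $K\le3\pi$, then $P\le e^{2\pi|\xi|}$ by $(\ref{convert})$, and so $|j_\pm|=1$. Suppose instead that $f\equiv1$. For fixed $0<y<1$, $(\ref{vsmall})$ shows that $F_y'$ is a negative multiple of $(k_y*r)'$, up to $o(1)$. Given $\xi$ and $\alpha$, apply Lemma \ref{sturm}(b) at points $x=\omega\xi+O(1/\omega)$ where $ie^{i\omega x}=e^{i\alpha}$. By $(\ref{wave})$, the function $y\mapsto\re(e^{i\alpha}B(\xi+iy))$ changes sign at most once in each of $(-1,0)$ and $(0,1)$.

For large $|\xi|$, $B$ has no zeros on this vertical segment. Since $\alpha$ is arbitrary, its argument varies over a range of at most $\pi$ on each half. The continuous argument $\arg P(\xi+iy)=\arg B(\xi+iy)-\arg B(\xi-iy)$ is therefore at most $2\pi$ in modulus. It tends to $\pi j_\pm y$ as $\xi\to\pm\infty$. Hence $|j_\pm|\le2$, and being odd, $|j_\pm|=1$. This proves (iii).

\medskip\noindent\emph{Step 6: the zeros of $z$.}
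It remains to establish the following complement, used in the proof of Theorem \ref{main}. Along the same subsequence, for each $T>0$, the function $z$ has at most $T\omega^2/\pi+o(\omega^2)$ zeros in $[0,T\omega]$.

Consider the subharmonic functions $\Phi_\omega(\zeta)=\omega^{-2}\log|z(\omega\zeta)|$, which are locally bounded above by $(\ref{entire})$. By Step 3, and by $(\ref{transport})$ applied to $z=k*r$ together with $(\ref{band})$ and $(\ref{vsmall})$,
\[
|[z;\eta,\nu]|\le C\omega^2a^2e^{-c(\nu^2-\omega^2)_+}\quad\text{for all }\nu .
\]
Fourier inversion at complex points then gives $\limsup\Phi_\omega\le-1+|\im\zeta|$ in some strip $|\im\zeta|<c_1$.

Near every real point $\xi_0$ there are points at which $\Phi_\omega\geq-1-o(1)$. Indeed, let $\varphi$ be smooth, supported near $\xi_0$, with $\int\varphi\mathcal V\neq0$. By $(\ref{switch})$ and $(\ref{vsmall})$,
\begin{equation}\label{zcoef}
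(a\omega)^{-2}\int z(\omega\xi)\varphi(\xi)e^{-i\omega^2\xi}d\xi\to d\int\varphi\mathcal V\neq0 .
\end{equation}
So every subsequence of the $\Phi_\omega$ has a further one converging in $L^1_{\rm loc}$ to a subharmonic function $\Phi$. It satisfies $\Phi\le-1+|\im\zeta|$ in the strip. By $(\ref{zcoef})$ and Hartogs' lemma, $\Phi=-1$ on the real axis \cite[Section 3.2]{hormander}.

For smooth, compactly supported $\varphi\geq0$, the function $\Upsilon(y)=\int\varphi(\xi)\Phi(\xi+iy)d\xi$ satisfies $\Upsilon(y)\le\Upsilon(0)+|y|\int\varphi$. Its second derivative is the projection of $\varphi\,\nabla^2\Phi$ on the $y$-axis, plus a locally integrable function. So the jump of $\Upsilon'$ at $0$, which is at most $2\int\varphi$, equals the integral of $\varphi$ against the part of $\nabla^2\Phi$ carried by the real axis. Hence the Riesz measure $\nabla^2\Phi/2\pi$ gives mass at most $T/\pi$ to $[0,T]$. The Riesz measure of $\Phi_\omega$ puts mass $\omega^{-2}$ at each rescaled zero of $z$, and converges weakly to that of $\Phi$. Since $[0,T]$ is compact, the complement follows. \qed

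\section{Proof of Theorem \ref{apriori}}
Here $f\equiv1$. Let $\rho(x)$ be the largest $\rho\geq0$ such that $|E|\le e^{-\rho^2}$ on $[x-\rho,x+\rho]$. Then $\rho(x)\le x+C$ for $x>0$, and $\rho(x)\to\infty$ as $\delta(x)\to\infty$ by Lemma \ref{turnpike}. It suffices to prove that
\begin{equation}\label{goal}
\rho(x)\le Cx^{1/3}\quad\text{for }C\le x\le l/5 .
\end{equation}
Indeed, $|E(y)|=e^{-\rho(A)^2}$ at some $y$ within $\rho(A)$ of $A$, and there $\Omega(y)\le2\rho(A)$.

Fix a large $x_0\le l/5$. Write $\rho=\rho(x_0)$, $D_\varepsilon=\{|\zeta-x_0|<\varepsilon\rho\}$, $I_\varepsilon=D_\varepsilon\cap\reals$, and $Y=\partial_xW$. Throughout $t\in[\frac12,1]$, and primes denote derivatives in $x$. The small constants $\varepsilon_1,\dots,\varepsilon_4$ are chosen in this order, independently of $x_0$, $t$ and $l$. The idea is that by Lemma \ref{sturm} the zeros of $Y$ hardly move as $t$ varies, whereas a steep change in amplitude would make them drift.

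\medskip\noindent\emph{Step 1: a gap in the spectrum.}
By $(\ref{entire})$, the two-constants theorem \cite{ransford} in half discs, and Cauchy's estimates, $E$, $E'$ and $E''$ are at most $e^{-c\rho^2}$ at the points $x+iy$ with $x\in I_{1/2}$ and $|y|\le2\varepsilon_1\rho$. For $x_1\in I_{1/2}$ and $j\le2$, the Fourier transform of $k(\tau)w^{(j)}(x_1+\tau)$ is $e^{-\nu^2/2}E^{(j)}(x_1-i\nu)$. So it is at most $e^{-c\rho^2}$ for $|\nu|\le2\varepsilon_1\rho$. Here $w''$ is a bounded function plus two atoms, at $0$ and $l$, where $k(\cdot-x_1)\le e^{-c\rho^2}$.

This has two consequences. First, $\sqrt t\,W(x_1,t)$ is the average of the transform for $j=0$ against $k_{1/t-1}$. Hence $|W(\cdot,t)|\le e^{-c\rho^2}$ on $I_{1/2}$. By the two-constants theorem again,
\begin{equation}\label{Ysmall}
|Y|+|Y'|+|Y''|\le e^{-c\rho^2}\quad\text{on }I_{1/4}.
\end{equation}
Secondly, there is an inequality of Bohr's type. If $\varphi$ has bounded variation and is supported in $[x_1-1,x_1+1]$, then
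\begin{equation}\label{bohr}
\left|\int w^{(j)}\varphi\,e^{i\nu x}dx\right|\le\frac C\rho\,{\rm Var}(\varphi)\qquad(j\le2,\ |\nu|\le\varepsilon_1\rho).
\end{equation}
To see this, convolve $\varphi/k(\cdot-x_1)$ with a mollifier whose spectrum lies in $[-\varepsilon_1\rho,\varepsilon_1\rho]$. The mollified function contributes an exponentially small amount, and the remainder has $L^1$ norm at most $C\,{\rm Var}(\varphi)/\rho$.

Since $\cL_{h^*}w=(h^*-h)u$, $(\ref{bohr})$ with an indicator function shows that every subinterval of $I_{1/2}$ of length $C/\rho$ contains a switch.

\medskip\noindent\emph{Step 2: every subinterval of $I_{1/2}$ of length $C/\rho$ contains zeros of $W(\cdot,t)$ and of $Y(\cdot,t)$.}
Suppose that $W(\cdot,t)\neq0$ on $[x_1,x_2]\subset I_{1/2}$, and that this interval contains $n$ switches. By Lemma \ref{sturm}(a) and Rolle's theorem, $Y(\cdot,t)$ has at least $2N-4$ sign changes on the two half-lines outside it. By Sturm's theorem \cite{matano}, a bounded solution of the heat equation in a half-strip has no more sign changes at time $t$ than along the parabolic boundary. By Lemma \ref{sturm}(b), it follows that $w'$ has at least $2N-C$ sign changes on these half-lines. Hence so does $u''$, within $I$.

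Now $du''=(1+h)u-1$ is negative in the reserves, and elsewhere it has the sign of $u-1/(1+\bar h)$. The latter function changes sign at most twice, by (V2), because $\cL_{\bar h}$ maps it to $(\bar h-h)u\geq0$. So $u''$ has at most $2N-n+C$ sign changes outside $[x_1,x_2]$. Thus $n\le C$, and $x_2-x_1\le C/\rho$ by Step 1. The claim for $Y$ follows from Rolle's theorem.

\medskip\noindent\emph{Step 3: the zeros of $W(\cdot,t)$ in $D_{\varepsilon_2}$ are real.}
Let $\varepsilon_2\le\min(\varepsilon_1/2,1/8)$. Suppose that $W(\zeta,t)=0$, where $\zeta=\alpha+i\beta\in D_{\varepsilon_2}$ and $\beta>0$. Define
\[
\phi(x)=\frac1t\int_0^\infty e^{-(\tau(x-\zeta)+\tau^2/2)/t}w(x+\tau)\,d\tau=-\frac1t\int_{-\infty}^0e^{-(\tau(x-\zeta)+\tau^2/2)/t}w(x+\tau)\,d\tau .
\]
The two expressions agree because $W(\zeta,t)=0$. The first is used for $x\geq\alpha$, and the second for $x\le\alpha$. Since $(x-\zeta)\phi-t\phi'=w$, there holds $k_t*\phi=W(\cdot,t)/(x-\zeta)$.

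Fix $\delta_0>0$ such that $u\le u^*/2$ within $\delta_0$ of the ends. With $C$ independent of $\varepsilon_2$,
\[
|\phi|\le C/\rho\ \text{ on }\reals,\qquad|\phi''|\le C/\rho\ \text{ on }[\delta_0,l-\delta_0].
\]
For $x\in I_{1/4}$, this follows by applying $(\ref{bohr})$, with $\nu=\beta/t$, on the unit intervals which make up $|\tau|\le\rho/5$. The remaining part is $O(e^{-c\rho^2})$. For other $x$ it follows from $|x-\alpha|\geq\rho/8$, and the atoms of $w''$ contribute $O(e^{-\delta_0\rho/8})$.

For $1<b<2$ let $\tilde w(x)=w(x)-b\beta\,\im(\phi(x)+\phi(l-x))$. If $\varepsilon_2$ is small, then $\tilde w<0$ outside $(\delta_0,l-\delta_0)$, and $\cL_h\tilde w$ has the sign of $g$ inside. So $\sch(\tilde w)\le2N$ by (V2). By symmetry,
\[
k_t*\tilde w=W(\cdot,t)\left(1-\frac{b\beta^2}{(x-\alpha)^2+\beta^2}-\frac{b\beta^2}{(l-x-\alpha)^2+\beta^2}\right).
\]
The bracket is negative at $\alpha$ and $l-\alpha$, and positive at $l/2$ and near $\pm\infty$. Choose $b$ so that it has no real zero in common with $W(\cdot,t)$. Then $\sch(k_t*\tilde w)\geq(2N-2)+4$, which contradicts (V1).

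\medskip\noindent\emph{Step 4: the zeros of $Y(\cdot,t)$ in $D_{\varepsilon_3}$ are real.}
The function $|E|=|k_{1-t}*W(\cdot,t)|$ attains $e^{-\rho^2}$ on the closure of $I_1$. Hence $\sup_{I_4}|W(\cdot,t)|\geq e^{-\rho^2}/2$. As $W(\cdot,t)$ has a zero in $I_4$, also $\sup_{I_4}|Y(\cdot,t)|\geq e^{-2\rho^2}$. Let $F$ be either of these two functions. By $(\ref{entire})$ and the two-constants theorem, for every fixed $\varepsilon$,
\begin{equation}\label{Flarge}
\sup_{I_\varepsilon}|F|\geq e^{-C_\varepsilon\rho^2}.
\end{equation}
By Jensen's formula, $F$ has at most $C_\varepsilon\rho^2$ zeros $x_j$ in $D_\varepsilon$. Landau's lemma \cite[Section 3.9]{titchmarsh} then gives
\begin{equation}\label{landau}
\frac{F'}{F}(\zeta)=\sum_j\frac1{\zeta-x_j}+\Xi(\zeta),\qquad|\Xi|+\rho|\Xi'|\le C_\varepsilon\rho\ \text{ in }D_{\varepsilon/4}.
\end{equation}
Apply this to $W(\cdot,t)$, with $\varepsilon=\varepsilon_2$. The $x_j$ are real, so $\Xi$ is real on the real axis, and $|\im\Xi|\le C|y|$ where $y=\im\zeta$. By Step 2,
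\[
\Big|\im\sum_j\frac1{\zeta-x_j}\Big|=|y|\sum_j|\zeta-x_j|^{-2}\geq c|y|\min(\rho^2,\rho/|y|).
\]
If $\varepsilon_3$ is small, this exceeds $|\im\Xi|$ at all nonreal points of $D_{\varepsilon_3}$. So $Y\neq0$ there.

\medskip\noindent\emph{Step 5: the amplitude varies slowly.}
Multiple real zeros of $Y$ are isolated in the $(x,t)$-plane \cite{angenent}. So, for almost every $t$, the zeros $x_j(t)$ of $Y(\cdot,t)$ in $D_{\varepsilon_3}$ are simple. Since $\partial_tY=Y''/2$,
\[
\frac{Y''}{Y}=-\sum_j\frac{2\dot x_j}{\zeta-x_j}+\Theta(\zeta),
\]
where $\Theta$ is holomorphic in $D_{\varepsilon_3}$. Let $V(t)=\sum_j|\dot x_j(t)|$. By Lemma \ref{sturm}(b), each point of $I_{\varepsilon_3}$ is crossed at most once by a zero with nonzero velocity. Hence
\begin{equation}\label{speed}
\int_{1/2}^1V(t)\,dt\le C\rho .
\end{equation}
By $(\ref{landau})$ for $Y$, there holds $|\Theta|\le C(\rho^4+\rho V)/y^2$ on the circle of radius $\rho_1=\varepsilon_3\rho/5$ about $x_0$. On this circle $|\rho_1^2-(\zeta-x_0)^2|=2\rho_1|y|$. Apply the maximum principle to $(\rho_1^2-(\zeta-x_0)^2)^2\Theta$, and then Cauchy's estimate. With $\varepsilon_4=\varepsilon_3/20$, the result is
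\[
|\Theta'|\le C(\rho+V/\rho^2)\quad\text{on }I_{\varepsilon_4}.
\]

The amplitude of $Y$ is measured by Laguerre's expression $\mathcal D=(Y')^2-YY''$. Let $\Sigma(x)=\sum_j(x-x_j)^{-2}$, which is at least $c\rho^2$ on $I_{\varepsilon_4}$ by Step 2. On that interval, with $\Xi$ as in $(\ref{landau})$ for $Y$,
\[
\mathcal D=Y^2(\Sigma-\Xi')\geq\tfrac12Y^2\Sigma>0,\qquad\mathcal D'=-Y^2\,(Y''/Y)' .
\]
Moreover $(x-x_j)^{-2}/\Sigma\le\min\{1,C\rho^{-2}(x-x_j)^{-2}\}$, which has integral at most $C/\rho$. Therefore
\begin{equation}\label{oscillation}
\int_{I_{\varepsilon_4}}\frac{|\mathcal D'|}{\mathcal D}\,dx\le2\int_{I_{\varepsilon_4}}\frac{2\sum_j|\dot x_j|(x-x_j)^{-2}+|\Theta'|}{\Sigma}\,dx\le C\left(1+\frac{V(t)}\rho\right).
\end{equation}

Define $\Lambda(x)=-\int_{1/2}^1\log\mathcal D(x,t)\,dt$, which does not depend on $x_0$. By $(\ref{speed})$ and $(\ref{oscillation})$, $\Lambda$ varies by at most $C$ on $I_{\varepsilon_4}$. By $(\ref{Ysmall})$ and $(\ref{Flarge})$, for each $t$,
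\[
e^{-C\rho^2}\le\sup_{I_{\varepsilon_4}}\mathcal D(\cdot,t)\le e^{-c\rho^2}.
\]
With $(\ref{speed})$ and $(\ref{oscillation})$, this gives $c\rho^2\le\Lambda\le C\rho^2$ on $I_{\varepsilon_4}$. Consequently $\Lambda^{3/2}$ changes by at most $C\rho$ over a step of length $\varepsilon_4\rho/2$ from $x_0$. Start at a fixed large point, where $\rho\le C$, and take successive steps of this kind. Then $\Lambda(x)^{3/2}\le Cx$, which proves $(\ref{goal})$. \qed

\end{document}
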